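# Optimal Online Learning for Redundant RBF Networks With Persistent Weight Faults: Three Regimes and Their Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of fault injection learning for radial basis function (RBF) networks draws a new fault pattern at every step, whereas hardware faults persist. This paper studies the smallest long-run error attainable by any online algorithm when the $M$ output connections suffer independent Markov faults of probability $p\le 1/2$ and lifetime of order $L$. The algorithm sees only the inputs and an error signal containing Gaussian noise. For every network with a linear output node and a nonzero target, the error is at least a constant times $\min\{1/M,(ML)^{-1/2},\log(2L)/L\}$. When $\log L=o(M)$, this order is attained if the nodes and the target lie in a fixed finite-dimensional space and the nodes contain a linear number of disjoint well-conditioned bases. For such networks, with $p$ and the noise level fixed and $M\to\infty$, there are three regimes. For $L\ll M$, the known fault injection objective is optimal. For $M\ll L\ll M\log^2M$, the optimal error is given by the trace Lasso norm. Both constants are exact. For $L\gg M\log^2M$, it is best to use a few nodes and keep the others as spares. For replicated networks, the exact constant is then given by the number of nonzero weights. Least mean square learning from zero initial weights misses this last rate for $L\le M^3$, whatever its step sizes.**

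***Index Terms*—Change detection, fault tolerance, lower bounds, objective functions, online learning, RBF networks.**

## I. Introduction

A neural network is commonly made fault tolerant by spreading its function over many nodes. This can be done by replicating nodes [14], by regularization [10], or by injecting faults during training [16]. Ho, Leung, and Sum [8] proved that six injection algorithms for RBF networks converge almost surely, and derived their objective functions. Later work treated multilayer perceptrons (MLPs) [18], online minimization of the error under weight noise [7], and dropout [19].

These analyses lead to one fixed weight vector that performs well on average over the faults. Nothing better is possible when an unseen fault pattern is drawn afresh at every step. An open connection, however, usually stays open for many steps, and a network that keeps learning can compensate for it. Two questions follow. How much fault tolerance can online learning provide? Is it still right to spread the function over all the nodes?

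The closest results come from two other areas. Tracking theory gives the error of least mean square (LMS) learning for drifting or Markov parameters [20], [21], the best gain matrix [3], and lower bounds for time-varying systems [15]. Detection theory gives the delay needed to notice a change [11], [17]. Neither settles our questions, because the faults are multiplied by weights that the algorithm chooses. The algorithm therefore decides whether it faces many small disturbances or a few large ones, and it can revise that decision at any time.

The goals of this paper are: 1) to bound the error of every online algorithm from below, 2) to construct algorithms that meet the bound, and 3) to identify the objective functions that determine the optimum. For a redundant network with $M$ connections and a fault lifetime $L$ that is subexponential in $M$, the optimal error is of order

$$
\min\left\{\frac1M,\ \frac1{\sqrt{ML}},\ \frac{\log(2L)}{L}\right\}. \tag{1}
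$$

The three terms correspond to the squared Frobenius norm, the trace norm, and the rank of one matrix, whose columns are the weighted basis functions. The first is the regularizer familiar from [8]. The second is the trace Lasso, introduced in [6] for variable selection. The third counts the nodes in use, and corresponds to standby redundancy in fault tolerant computing [1]. To our knowledge, neither (1) nor this characterization has been obtained before.

The lower bounds compare the information that the error signal supplies with the information that new faults destroy. This balance is known in filtering theory [9], [12], [13]. The new step is a set of discrete Cramér–Rao inequalities that hold for all weight vectors and are sharp for both small and large weights.

Section II defines the model and three algorithms. Section III proves their optimality. Section IV compares them with LMS learning and compares faults with weight noise. Section V concludes the paper, and the Appendix contains three lemmas.

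## II. Learning Under Persistent Faults

The inputs $\mathbf x_t$ are independent with a common law $P_x$, and

$$
y_t=f(\mathbf x_t)+e_t,\qquad e_t\sim\mathcal N(0,\sigma^2), \tag{2}
$$

where $\sigma>0$ and the noise is drawn independently at each step. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_x)$, and assume $f\ne0$. The nodes are $\phi_i(\mathbf x)=\exp(-|\mathbf x-\mathbf c_i|^2/b)$, $i=1,\dots,M$, and $\Phi=(\phi_1,\dots,\phi_M)^T$.

Let $\xi_{t,i}=1$ if connection $i$ works at time $t$, and $\xi_{t,i}=0$ if it is open. Fix $0<p\le1/2$, put $q=1-p$, and let $L$ be a positive integer. At each step, each connection independently redraws its state with probability $1/L$, and a redraw gives 1 with probability $q$. The process starts from its stationary product law $\pi$ and is independent of the data. A fault lasts $L/q$ steps on average, and $L=1$ is the fault model of [8].

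The deviation of the network from its target, and the error signal, are

$$
X_t=\sum_{i=1}^M\xi_{t,i}w_{t,i}\phi_i-f,\qquad r_t=e_t-X_t(\mathbf x_t). \tag{3}
$$

An *online algorithm* is any rule, possibly randomized, that chooses $\mathbf w_t$ from $(\mathbf x_s,r_s)_{s<t}$. It has no other access to the faults. Its error, in excess of the noise level $\sigma^2$, is

$$
\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\|X_t\|^2. \tag{4}
$$

Let $\mathcal E^*$ be the infimum of (4) over all algorithms. We allow an algorithm to know $P_x,p,L,\sigma$, and $f$. Section III-E removes the need to know $f$. An example is the multiweight fault algorithm of [8],

$$
\mathbf w_{t+1}=\mathbf w_t+\mu_t r_t\Phi(\mathbf x_t). \tag{5}
$$

A sequence of networks, with $M\to\infty$, is called *redundant* if the following hold for a fixed $c_0>0$.

A1) The nodes and $f$ lie in a fixed space $\mathcal H\subset L^2(P_x)$ of bounded functions, of finite dimension $d$.

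A2) The nodes contain at least $c_0M$ disjoint groups of $d$ nodes whose Gram matrices have all eigenvalues at least $c_0$.

One example is a *replicated* network [14], in which each node of a fixed network realizing $f$ is copied the same number of times. For another, let $P_x$ be supported on $N$ points, and draw the centers independently from a law whose support contains these points. The Gaussian interpolation matrix is nonsingular, so the law of large numbers gives A2) almost surely for large $M$, with $d=N$.

Below, $c$ and $C$ denote positive constants independent of $M$ and $L$. The relation $\sim$ means that the ratio tends to 1 as $M\to\infty$, and $\asymp$ means equality up to constant factors.

Let $\mathbf H=(\langle\phi_i,\phi_j\rangle)$, $\mathbf Q=\mathbf{diag}(\mathbf H)$, and $\mathbf H_{\mathbf w}=\mathbf{diag}(\mathbf w)\,\mathbf H\,\mathbf{diag}(\mathbf w)$. With all minima taken over $\sum_iw_i\phi_i=f$, define

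$$
\Omega_2=\min\operatorname{tr}\mathbf H_{\mathbf w},\qquad
\Omega_1=\min\operatorname{tr}(\mathbf H_{\mathbf w}^{1/2}),\qquad
\Omega_0=\min\operatorname{rank}\mathbf H_{\mathbf w}. \tag{6}
$$

Here $\operatorname{tr}\mathbf H_{\mathbf w}=\mathbf w^T\mathbf Q\mathbf w$, and $\Omega_0$ is the least number of nodes that realize $f$.

By A2), the operator $G=\sum_i\phi_i\otimes\phi_i$ on $\mathcal H$ has eigenvalues at least $c_0^2M$. For any $\mathbf w$, the residual $h=f-\sum_iw_i\phi_i$ is removed by adding $\langle\phi_i,G^{-1}h\rangle$ to $w_i$. These corrections have sum of squares at most $C\|h\|^2/M$. The triangle inequalities for the Frobenius and trace norms give

$$
\sqrt{\Omega_2}\le\sqrt{\operatorname{tr}\mathbf H_{\mathbf w}}+\frac{C\|h\|}{\sqrt M},\qquad
\Omega_1\le\operatorname{tr}(\mathbf H_{\mathbf w}^{1/2})+\frac{C\|h\|}{\sqrt M}. \tag{7}
$$

Also $\Omega_1^2\ge\Omega_2\ge\|f\|^2/M$. Taking $\mathbf w=0$ in (7) shows that $\Omega_2\asymp1/M$ and $\Omega_1\asymp M^{-1/2}$.

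### A. Fixed Weights

A constant weight vector has error

$$
\Big\|q\sum_iw_i\phi_i-f\Big\|^2+pq\,\mathbf w^T\mathbf Q\mathbf w
=p\|f\|^2+q\Big\{\|\Phi^T\mathbf w-f\|^2+p\,\mathbf w^T(\mathbf Q-\mathbf H)\mathbf w\Big\}. \tag{8}
$$

Up to an additive constant, the expression in braces is the population form of the multinode fault objective [8, eq. (49)]. Denote the minimum of (8) by $\mathcal E_{\rm fix}$.

### B. Tracking

Let $\mathbf w^\circ$ attain $\Omega_1$. Define $k_{\mathbf x}\in\mathcal H$ by $\langle k_{\mathbf x},h\rangle=h(\mathbf x)$ for $h\in\mathcal H$. It is bounded, and $E[k_{\mathbf x}\otimes k_{\mathbf x}]=I$. For $\eta>0$, set

$$
V^\circ=\frac pq\sum_i(w_i^\circ)^2\phi_i\otimes\phi_i,\qquad
\Gamma=\frac1\sigma\sqrt{\frac2L}\Big(V^\circ+\frac{\eta^2}{M}I\Big)^{1/2}.
$$

Starting from $u_1=0$, the algorithm is

$$
w_{t,i}=\frac{w_i^\circ+\langle\phi_i,G^{-1}u_t\rangle}{q},\qquad
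u_{t+1}=\Pi\big(u_t+r_t\Gamma k_{\mathbf x_t}\big). \tag{9}
$$

Here $\Pi$ is the projection, for the inner product $\langle\cdot,\Gamma^{-1}\cdot\rangle$, onto the ball $\|u\|\le q^{-1}\sum_i\|w_i^\circ\phi_i\|$. Apart from the projection, this is (5) with a constant matrix step size.

### C. Standby

Choose at least $cM$ disjoint groups of $k$ nodes, each realizing $f$ with bounded coefficients $a_i$. In general, use the groups of A2), with $k=d$. In a replicated network, use copies of a smallest realization, with $k=\Omega_0$.

The groups are activated in cyclic order. During an *episode*, one group has weights $a_i$ and all other weights are zero. For a state $s\in\{0,1\}^k$ of that group, put

$$
X^s=\sum_i(s_i-1)a_i\phi_i,\qquad
\ell_t(s)=\frac{r_t^2-(r_t+X^s(\mathbf x_t))^2}{2\sigma^2}.
$$

For an episode that begins at $t_0$, compute the likelihood ratio

$$
\Lambda_t=\sum_{s_{t_0},\dots,s_t}\mathsf P(s_{t_0},\dots,s_t)\exp\sum_{j=t_0}^t\ell_j(s_j), \tag{10}
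$$

where $\mathsf P$ is the law of the stationary fault chain. This requires a forward recursion on $2^k$ states. The episode ends as soon as $\Lambda_t\ge2$. If the next group was active fewer than $L$ steps ago, the algorithm waits with $\mathbf w=0$ until $L$ steps have passed.

## III. Main Results

All the lower bounds follow from one reduction. For a function $g$ on $\{0,1\}^M$, let $\nabla_ig$ be its value with $\xi_i=1$ minus its value with $\xi_i=0$. For a law $\rho$ with positive density $g$ relative to $\pi$, define

$$
\mathcal I_i(\rho)=pq\,E_\pi[\nabla_ig\,\nabla_i\log g],\qquad
\mathcal I(\rho)=\sum_i\mathcal I_i(\rho). \tag{11}
$$

This is the entropy dissipation used in modified logarithmic Sobolev inequalities [4]. Write $v_i=w_i\phi_i$ for the contribution of connection $i$, and put

$$
X(\xi)=\sum_i\xi_iv_i-f,\qquad Z=E_\rho\|X\|^2,\qquad
F_\beta(\rho,v)=Z+\frac{2\beta\sigma^2}{L}\,\mathcal I(\rho). \tag{12}
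$$

Relative entropy is denoted by $D(\cdot\|\cdot)$.

*Theorem 1:* Every positive law satisfies $D(\rho\|\pi)\le\mathcal I(\rho)$. For any online algorithm, let $\rho_t$ be the conditional law of $\xi_t$ given its random seed and its observations before time $t$. Then

$$
\sum_{t\le T}E\,\mathcal I(\rho_t)\le\frac{L}{2\sigma^2}\sum_{t\le T}E\|X_t\|^2. \tag{13}
$$

Consequently, for every $\beta>0$,

$$
(1+\beta)\,\mathcal E\ge\inf_{\rho,v}F_\beta(\rho,v), \tag{14}
$$

where $v$ ranges over the choices available to the algorithm.

*Proof:* Let $E_j$ denote averaging over $\xi_j$ under $\pi$, and let

$$
P_s=\prod_j\big(e^{-s}I+(1-e^{-s})E_j\big).
$$

This semigroup is reversible for $\pi$, and differentiation gives $\frac d{ds}D(\rho P_s\|\pi)=-\mathcal I(\rho P_s)$.

The function $(a,b)\mapsto(a-b)\log(a/b)$ is jointly convex and vanishes when $a=b$. Hence the factors of $P_s$ with $j\ne i$ do not increase $\mathcal I_i$, and the factor with $j=i$ multiplies it by at most $e^{-s}$. Thus $\mathcal I(\rho P_s)\le e^{-s}\mathcal I(\rho)$. Integration over $s\ge0$ proves the first claim.

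If $L=1$, then $\rho_t=\pi$ and (13) is trivial. Otherwise, let $\rho_t^+$ be the conditional law of $\xi_t$ after $(\mathbf x_t,r_t)$ is observed. Then $\rho_{t+1}=\rho_t^+P_h$, with $h=-\log(1-1/L)\ge1/L$. Since $\mathcal I$ decreases along the semigroup,

$$
D(\rho_t^+\|\pi)-D(\rho_{t+1}\|\pi)\ge\mathcal I(\rho_{t+1})/L.
$$

The quantity $ED(\rho_t^+\|\pi)-ED(\rho_t\|\pi)$ is the mutual information between $\xi_t$ and $(\mathbf x_t,r_t)$, given the past. It is at most the mean relative entropy of the conditional law of $(\mathbf x_t,r_t)$, given $\xi_t$ and the past, with respect to $P_x\times\mathcal N(0,\sigma^2)$. By (3), that mean is $E\|X_t\|^2/(2\sigma^2)$. Summing over $t$ and using $\rho_1=\pi$ proves (13).

Finally, (13) shows that the time average of $EF_\beta(\rho_t,v_t)$ is at most $1+\beta$ times that of $E\|X_t\|^2$. This proves (14). Q.E.D.

It remains to show that a small $Z$ forces a large $\mathcal I$. Lemma 2 in the Appendix gives, for every $z\ge Z$,

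$$
\sum_i\log\Big(1+\frac{\|v_i\|^2}{z}\Big)\le C(1+\mathcal I), \tag{15}
$$

where $C$ depends only on $p$. Thus the information cost of a weight is quadratic when the weight is small, and only logarithmic when it is large.

### A. Lower Bound for Every Network

Theorem 1 and (15) do not use the form of $v_i$. They remain valid when the algorithm chooses arbitrary functions $v_{t,i}\in L^2(P_x)$ from the past. This covers an MLP of any depth with trainable fault-free hidden layers, provided that all $M$ connections to its linear output node, including any bias, are subject to faults.

*Theorem 2:* For every such network, every online algorithm, and all $M,L\ge1$,

$$
\mathcal E\ge c\min\left\{\frac1M,\frac1{\sqrt{ML}},\frac{\log(2L)}L\right\},
$$

where $c$ depends only on $p$, $\sigma$, and $\|f\|$.

*Proof:* By (14), it suffices to bound $z=F_1(\rho,v)$, which is positive. We may assume that $z$ is below a small constant. Since $\|E_\rho X\|\le\sqrt z$, we have $\sum_i\|v_i\|\ge\|f\|/2$. The right side of (15) is at most $C(1+Lz)$.

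Suppose that the indices with $\|v_i\|^2\le z$ contribute at least $\|f\|/4$ to this sum. Their squared norms then sum to at least $c/M$. So (15) gives $c/(Mz)\le1+Lz$, and hence $z\ge c\min\{1/M,(ML)^{-1/2}\}$.

Otherwise, the remaining indices contribute at least $\|f\|/4$. Summing over them,

$$
\sum\log\Big(1+\frac{\|v_i\|^2}z\Big)\ge\sum\log\Big(1+\frac{\|v_i\|}{\sqrt z}\Big)\ge\log\frac{\|f\|}{4\sqrt z}.
$$

For small $z$, this yields $Lz\ge c\log(1/z)$. Considering separately $z\ge(2L)^{-1/2}$ and $z<(2L)^{-1/2}$ gives $z\ge c\log(2L)/L$. Q.E.D.

### B. Short Lifetimes

*Theorem 3:* For redundant networks with $L/M\to0$,

$$
\mathcal E^*\sim\mathcal E_{\rm fix}\sim\frac pq\,\Omega_2. \tag{16}
$$

*Proof:* Dividing a minimizer for $\Omega_2$ by $q$ gives $\mathcal E^*\le\mathcal E_{\rm fix}\le(p/q)\Omega_2=O(1/M)$. If $\mathbf w$ minimizes (8), the residual of $q\mathbf w$ therefore tends to zero. By (7), $\mathcal E_{\rm fix}\sim(p/q)\Omega_2$.

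Fix $\beta>0$ and suppose that $F_\beta(\rho,v)\le\mathcal E_{\rm fix}$. Then $D(\rho\|\pi)\le\mathcal I\le CL/(\beta M)\to0$. By Pinsker's inequality, the total variation distance $\delta$ between $\rho$ and $\pi$ tends to zero.

Let $Z_\pi=E_\pi\|X\|^2$, so that $Z_\pi\ge\mathcal E_{\rm fix}$. Expanding the fourth moment of an independent sum gives $E_\pi\|X\|^4\le CZ_\pi^2$. For any $K>0$,

$$
Z\ge E_\rho\min\{\|X\|^2,KZ_\pi\}\ge Z_\pi\,(1-C/K-K\delta).
$$

It follows that $\inf F_\beta\ge(1-o(1))\mathcal E_{\rm fix}$. Apply (14), and then let $\beta\to0$. Q.E.D.

The objective in [8] is therefore asymptotically optimal among all online algorithms, even if faults last $M^{0.99}$ steps.

### C. Intermediate Lifetimes

*Theorem 4:* For redundant networks with $M\le L\le M^{3/2}$, the tracking algorithm with fixed $\eta$ has error $O((ML)^{-1/2})$. If $L/M\to\infty$ and $L/(M\log^2M)\to0$, then

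$$
\mathcal E^*\sim\sigma\sqrt{\frac{2p}{qL}}\;\Omega_1, \tag{17}
$$

and tracking attains this value within a factor $1+O(\eta)+o(1)$.

*Proof:* Put $\gamma=(ML)^{-1/2}$. In the $o(\cdot)$ terms, $\eta$ is fixed.

*Upper bound.* For (9), we have $X_t=n_t+u_t+B_tu_t$, where

$$
n_t=\frac1q\sum_i(\xi_{t,i}-q)w_i^\circ\phi_i,\qquad
B_t=\frac1q\sum_i(\xi_{t,i}-q)(\phi_i\otimes\phi_i)G^{-1}.
$$

The covariance of $n_t$ is $V^\circ$, with $\operatorname{tr}(V^\circ)^{1/2}=\sqrt{p/q}\,\Omega_1$ and $\operatorname{tr}V^\circ\le C/M$. The quantities $n_t$, $u_t$, and $B_t$ are bounded by constants, and the eigenvalues of $\Gamma$ are of order $\gamma$. Hoeffding's inequality gives $P(\|B_t\|>M^{-1/4})\le Ce^{-c\sqrt M}$. For $Y_t=u_t+n_t$, it follows that

$$
E\|X_t-Y_t\|^2\le2M^{-1/2}\big(E\|Y_t\|^2+C/M\big)+Ce^{-c\sqrt M}
=o\big(E\|Y_t\|^2+\gamma\big). \tag{18}
$$

Let $W_t=\langle Y_t,\Gamma^{-1}Y_t\rangle$. The ball in (9) contains $-n_{t+1}$, so the projection cannot increase $W_{t+1}$. Given $u_t$ and $\xi_t$, the increments $r_t\Gamma k_{\mathbf x_t}$ and $n_{t+1}-n_t$ are independent, with means $-\Gamma X_t$ and $-n_t/L$. The unconditional second moment of the latter is $2V^\circ/L$. Expanding the square gives

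$$
\begin{aligned}
E[W_{t+1}-W_t]\le{}&-2E\langle Y_t,X_t\rangle+\sigma^2\operatorname{tr}\Gamma+\frac2L\operatorname{tr}(\Gamma^{-1}V^\circ)\\
&+C_\eta\gamma E\|X_t\|^2-\frac2LE\langle Y_t,\Gamma^{-1}n_t\rangle+\frac2LE\langle X_t,n_t\rangle.
\end{aligned}
$$

The two trace terms sum to at most $2\sigma\sqrt{2/L}\,\big(\sqrt{p/q}\,\Omega_1+d\eta/\sqrt M\big)$. Also $L^{-2}E\|\Gamma^{-1}n_t\|^2\le C_\eta/L$.

Let $\bar y$ be the upper limit of the time average of $E\|Y_t\|^2$. Averaging over time and using (18),

$$
\bar y\le\sigma\sqrt{\frac{2p}{qL}}\,\Omega_1+\sqrt2\,\sigma d\eta\gamma+C_\eta\sqrt{\bar y/L}+o(\bar y+\gamma).
$$

Since $1/L\le\gamma$, we obtain $\bar y=O(\gamma)$. If $L/M\to\infty$, the third term is $o(\gamma)$. By (18), $\mathcal E=\bar y+o(\gamma)$. This proves both upper bounds.

*Lower bound, step 1: the large weights contribute little to $f$.* We use (14) with $\beta=1$. It suffices to consider pairs with $F_1(\rho,v)\le z$, where $z=C_1\gamma$ and $C_1$ is a large constant. For these pairs,

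$$
\mathcal I\le C\sqrt{L/M}=o(\log M),\qquad z(1+\mathcal I)\le C/M,\qquad M^{-4/3}=o(z),\qquad z=o(1/M).
$$

By (15), only $o(\log M)$ indices have $\|v_i\|^2>z$, and each of them has $\|v_i\|^2\le zM^{o(1)}$. The other indices satisfy $\sum\|v_i\|^2\le C/M$. Hence, for $\mathcal S=\{i:\|v_i\|\le M^{-2/3}\}$,

$$
\sum_{i\notin\mathcal S}\|v_i\|=o(1),\qquad
\sum_{i\in\mathcal S}\|v_i\|^2\le\frac CM,\qquad
\sum_{i\in\mathcal S}\|v_i\|^4\le CM^{-7/3}.
$$

Lemma 3 gives $E_\rho\|\sum_{\mathcal S}(\xi_i-q)v_i\|=o(1)$. Since $E_\rho\|X\|=o(1)$, we have $\|q\sum_{\mathcal S}v_i-f\|=o(1)$. With $V=pq\sum_{\mathcal S}v_i\otimes v_i$, inequality (7) yields

$$
\operatorname{tr}(V^{1/2})\ge\sqrt{p/q}\,\Omega_1-o(M^{-1/2}). \tag{19}
$$

*Step 2: the small weights require information.* Let $\kappa_i=p\xi_i+q(1-\xi_i)$ and $V(\xi)=\frac12\sum_{\mathcal S}\kappa_i\,v_i\otimes v_i$. We have $\kappa_i-2pq=(p-q)(\xi_i-q)$. Lemma 3, in the Frobenius norm, therefore gives

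$$
E_\rho\|V(\xi)-V\|_F\le C\big((1+\mathcal I)M^{-7/3}\big)^{1/2}=o(1/M). \tag{20}
$$

Fix $0<\eta<1$. Apply Lemma 1 with $A=(V+\eta^2I/M)^{-1/2}$, and with $\Theta$ the projection onto the centered ball of radius $R=\sqrt z/\eta$. Then

$$
\|A\|\le\sqrt M/\eta,\qquad AVA\preceq I,\qquad
\operatorname{tr}(AV)\ge\operatorname{tr}(V^{1/2})-d\eta/\sqrt M.
$$

For large $M$, on the event $\|X\|\le R/2$ we have $\nabla_i\Theta(X)=v_i$ for all $i\in\mathcal S$. Its complement has probability at most $4\eta^2$, and $\|\nabla_i\Theta(X)\|\le\|v_i\|$ everywhere. By (20), the left side of (A.1) is at least

$$
\operatorname{tr}(V^{1/2})-(C\eta+o(1))/\sqrt M,
$$

where $C$ does not depend on $\eta$.

On the right side of (A.1), $\|A\|Z=o(M^{-1/2})$. The vector $U$ of Lemma 1 satisfies $\|U\|\le2R$, so (20) gives

$$
\frac12\sum_{\mathcal S}E_\rho[\kappa_i\psi_i^2]=E_\rho\langle AU,V(\xi)AU\rangle\le Z+o(z).
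$$

The same bound holds with $\bar\psi_i$ in place of $\psi_i$, because $\|A\|^2\sum_{\mathcal S}\|v_i\|^4=o(z)$. As $z\mathcal I\le C/M$, the right side of (A.1) is at most $\sqrt{\mathcal IZ}+o(M^{-1/2})$.

Combine these estimates with (19), and let $\eta\to0$ after $M\to\infty$. We obtain $\sqrt{\mathcal IZ}\ge(1-o(1))\sqrt{p/q}\,\Omega_1$, uniformly over the pairs considered. Therefore

$$
F_1\ge2\sigma\sqrt{2\mathcal IZ/L}\ge(2-o(1))\,\sigma\sqrt{\frac{2p}{qL}}\,\Omega_1,
$$

and (14) completes the proof. Q.E.D.

The choice of $\Gamma$ follows classical tracking theory [3]. The lower bound shows that nonlinear filtering, probing of connections, and switching between representations cannot improve the constant in this regime.

### D. Long Lifetimes

*Theorem 5:* For redundant networks with $L\to\infty$ and $\log L=o(M)$, the standby algorithm has error $O(\log L/L)$. If also $L/(M\log^2M)\to\infty$, then $\mathcal E^*\asymp\log L/L$. For replicated networks under the same conditions,

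$$
\mathcal E^*\sim2\sigma^2p\,\Omega_0\,\frac{\log L}{L}, \tag{21}
$$

and the standby algorithm attains this value asymptotically.

*Proof: Upper bound, step 1: episodes are infrequent.* Call an episode *long* if it lasts at least $L$ steps. We claim that each episode is long with probability at least $c$, given the observations before it.

A group used for the first time is fully working with probability $q^k$. For a reused group, the redraws of its last $L$ transitions do not enter the likelihood of the observations. They keep their prior law, so the group is fully working with probability at least $(q(1-1/e))^k$. It then stays so for $L$ steps with probability at least $(1-p/L)^{kL}\ge q^k$.

Conditionally on that event, $r_t=e_t$ during these steps, and (10) is a nonnegative martingale of mean one. By the maximal inequality, it stays below 2 with probability at least $1/2$. This proves the claim.

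Let $N_T$ count the episodes that begin by time $T$. At most $T/L+1$ of them are long, so

$$
EN_T\le C(T/L+1). \tag{22}
$$

With $n_g\ge cM$ groups, a wait can occur only after $n_g-1$ consecutive short episodes. The expected number of waits by time $T$ is thus at most $(1-c)^{n_g-1}EN_T$. Each costs at most $L\|f\|^2$. Waiting contributes $O(e^{-cM})=o(1/L)$ to (4).

*Step 2: the cost of the episodes.* Cut the last episode at time $T$, and let $s_t$ be the true state of the active group. For an episode $[t_0,t_1]$, retaining only the true path in (10) gives

$$
\sum_{t=t_0}^{t_1}\ell_t(s_t)\le\log\Lambda_{t_1}-\log\mathsf P(s_{t_0},\dots,s_{t_1}). \tag{23}
$$

Given the past and $s_t$, the mean of $\ell_t(s_t)$ is $\|X_t\|^2/(2\sigma^2)$. We sum (23) over the episodes and bound the two terms on its right.

Before the last step of an episode, the likelihood ratio is below 2. The functions $X^s$ are bounded, so $\log\Lambda_{t_1}\le C(1+|e_{t_1}|)$. With $\theta=2\sigma\sqrt{\log L}$,

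$$
\sum_{\rm episodes}|e_{t_1}|\le\theta N_T+\sum_{t\le T}|e_t|\mathbf 1\{|e_t|>\theta\}.
$$

By (22), the terms $\log\Lambda_{t_1}$ contribute $O(\sqrt{\log L}/L)$ per step.

In $-\log\mathsf P$, the initial state contributes at most $C$ per episode. Whether an episode continues at time $t$ is decided at time $t-1$. Each transition therefore contributes, in conditional mean, the entropy of one step of the chain. This entropy is $(1+o(1))kp\log L/L$ from the fully working state, and at most $C\log L/L$ from any other state. Hence

$$
\frac{\mathcal E}{2\sigma^2}\le\big(kp+C\alpha+o(1)\big)\frac{\log L}L, \tag{24}
$$

where $\alpha\le1$ is the upper limit of the expected fraction of steps at which an active group has a fault. This proves the general upper bound.

A smallest realization of $f$ has linearly independent nodes and nonzero coefficients. In a replicated network, every faulty state therefore has $\|X^s\|^2\ge c$. Thus $\alpha\le C\mathcal E\to0$, and (24) gives the constant in (21).

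*Lower bound.* The order follows from Theorem 2, since the assumptions imply $M\log^2L/L\to0$. Consider a replicated network, fix $\beta$, and suppose that

$$
F_\beta(\rho,v)\le z:=2\beta\sigma^2p\,\Omega_0\log L/L.
$$

Then $\mathcal I=O(\log L)$. By (15) and the Cauchy–Schwarz inequality, the indices with $\|v_i\|^2\le z$ satisfy

$$
\sum\|v_i\|\le C\sqrt{Mz\log L}=o(1).
$$

There are only $O(\log L)$ other indices. Those among them with $\|v_i\|\le(\log L)^{-2}$ also have total norm $o(1)$.

Since $\|E_\rho X\|\le\sqrt z$, the target is within $o(1)$ of the span of the remaining nodes. Sets of fewer than $\Omega_0$ nodes span finitely many subspaces, which do not depend on $M$ and do not contain $f$. So at least $\Omega_0$ nodes remain.

Each remaining node has $4z/\|v_i\|^2=O(\log^5L/L)$, and (A.2) gives $\mathcal I_i\ge(1-o(1))p\log L$. Thus $\inf F_\beta\ge(1-o(1))z$. Apply (14), and then let $\beta\to\infty$. Q.E.D.

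Theorems 2–5 together show that $\mathcal E^*$ has the order (1) for redundant networks whenever $\log L=o(M)$. For $L\le M$, use fixed weights. For $M\le L\le M^{3/2}$, use the better of tracking and standby. For larger $L$, use standby.

### E. Unknown Target

*Theorem 6:* Fix a network satisfying A1), and fix $P_x,p,L,\sigma$. There is an online algorithm, independent of $f$, whose error for every $f\in\mathcal H$ is at most that of every algorithm with bounded weights designed for $f$. In particular, the optimal errors in Theorems 3–5 are attainable without knowing $f$.

*Proof:* Call an algorithm of finite duration with bounded weights a *routine*. For a routine $j$, let $J_j(f)$ be its expected error per step, maximized over the initial fault state. The error signal is Gaussian and the weights are bounded, so $J_j$ is continuous in $f$.

Given a bounded algorithm with error $\mathcal E$, use zero weights for $s$ steps and then run it for $T$ steps. Letting $T\to\infty$ and then $s\to\infty$ shows that $\inf_jJ_j(f)\le\mathcal E$, because the fault law tends to $\pi$. For each rational $a$, the open sets $\{J_j<a\}$ have a countable subfamily with the same union. Hence a countable list of routines has the same infimum at every $f$.

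At stage $n$, use zero weights for $n$ steps and average $r_tk_{\mathbf x_t}$. This gives an estimate $\hat f_n$ with mean square error at most $C(1+\|f\|^2)/n$. Among the first $m$ routines, let $\hat\jmath$ minimize $J_j(\hat f_n)$. For fixed $m$, continuity and Chebyshev's inequality give

$$
\sup_{\|f\|\le m}\Big(EJ_{\hat\jmath}(f)-\min_{j\le m}J_j(f)\Big)\to0\qquad(n\to\infty).
$$

Choose $m=m_n\to\infty$ so slowly that this still holds and, for large $n$, the first $m_n$ routines last at most $n$ steps. Repeat the selected routine as often as it fits into $n^2$ steps, and use zero weights for the remainder. The fraction of steps outside the routines tends to zero, so the error is at most $\inf_jJ_j(f)$. Q.E.D.

This is an existence result, and it gives no bound on the training time.

## IV. Distributed Redundancy Versus Standby Redundancy

Table I collects the results for redundant networks with $\log L=o(M)$. In each row, the optimal error is asymptotic to the minimum of the objective function over the weight vectors that realize $f$.

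**TABLE I. Objective Functions Under Persistent Faults**

| Lifetime | Optimal algorithm | Objective function | Order of the error |
|---|---|---|---|
| $L\ll M$ | Fixed weights | $\frac pq\operatorname{tr}\mathbf H_{\mathbf w}$ | $1/M$ |
| $M\ll L\ll M\log^2M$ | Tracking | $\sigma\sqrt{\frac{2p}{qL}}\operatorname{tr}(\mathbf H_{\mathbf w}^{1/2})$ | $1/\sqrt{ML}$ |
| $L\gg M\log^2M$ | Standby | $\frac{2\sigma^2p\log L}{L}\operatorname{rank}\mathbf H_{\mathbf w}$ | $\log L/L$ |

*The constant in the last row is proved for replicated networks.*

The table changes the role of convergence. If $\mathbf w_t$ converges almost surely, the ergodic theorem and Fatou's lemma give $\mathcal E\ge\mathcal E_{\rm fix}$. Every convergent algorithm is therefore suboptimal by an unbounded factor in the last two regimes.

Keeping the step size of (5) away from zero does not give the last rate either. Started from $\mathbf w_1=0$, that rule keeps $\mathbf w_t$ in the range of $\mathbf H$. This remains true with adaptive scalar step sizes, momentum, or weight decay.

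*Theorem 7:* For redundant networks with $M$ large and $M\le L\le M^3$, every algorithm whose weights stay in the range of $\mathbf H$ has $\mathcal E\ge c/\sqrt{ML}$.

*Proof:* Such weights have the form $w_i=\langle\phi_i,u\rangle$ with $u\in\mathcal H$. As in Theorem 2, we may assume that $z=F_1(\rho,v)$ is small, so $\sum_i\|v_i\|\ge\|f\|/2$. Then $\|u\|\ge c/M$, and each group in A2) contains a node with $\|v_i\|\ge c/M$. By (15),

$$
\min\{M,\ 1/(Mz)\}\le C(1+Lz).
$$

If the minimum is $M$, then $z\ge cM/L\ge c/\sqrt{ML}$. Otherwise $z+Lz^2\ge c/M$, which gives the same conclusion. Apply (14). Q.E.D.

At $L=M^3$, for example, LMS learning has error at least $cM^{-2}$, while standby achieves $O(M^{-3}\log M)$.

Multiplicative weight noise with variance $p/q$ has the same mean and variance as the rescaled fault variable $\xi_i/q$. The two models thus have the same optimal error at $L=1$. For long lifetimes they differ, even when their correlation functions agree.

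*Theorem 8:* Replace the faults by independent stationary Gaussian first-order autoregressions with mean 1, variance $S>0$, and lag-one correlation $1-1/L$. For the networks of Theorem 2, every algorithm satisfies

$$
\mathcal E\ge c\min\{1/M,\ (ML)^{-1/2}\}
$$

for all $M$ and $L$, where $c$ depends only on $S$, $\sigma$, and $\|f\|$.

*Proof:* Now $\pi$ is Gaussian and $P_s$ is the Ornstein–Uhlenbeck semigroup. Its entropy dissipation is $\mathcal I(\rho)=S\,E_\rho|\nabla\log g|^2$, which is nonincreasing along the semigroup [2]. The proof of (13) therefore applies.

Let $z>\mathcal E$. By Markov's inequality, there are a time and a history at which

$$
Z\le4z,\qquad\mathcal I\le2Lz/\sigma^2,\qquad E_\rho|\xi|^2\le4M(1+S).
$$

Gaussian integration by parts gives $E_\rho[(\xi_i-1)\psi]=S\,E_\rho[\partial_i\psi+\psi\,\partial_i\log g]$ for affine $\psi$. Take $\psi=\langle v_i,X-E_\rho X\rangle$ and sum over $i$. With $s=S\sum_i\|v_i\|^2$, the Cauchy–Schwarz inequality gives $s\le Z+\sqrt{\mathcal IsZ}$, so $s\le Z(2+\mathcal I)$.

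Also $\|f\|-\sqrt Z\le(E_\rho|\xi|^2\,s/S)^{1/2}$. Unless $z$ exceeds a fixed constant, it follows that $c\le Mz(1+Lz)$. Let $z$ decrease to $\mathcal E$. Q.E.D.

## V. Conclusion

We have determined the order of the optimal error of online learning in redundant RBF networks with hidden persistent faults of subexponential lifetime. The constants are exact in the first two regimes, and in the third for replicated networks. The fault injection objective is optimal while the lifetime is small compared with the number of nodes. It is then replaced by the trace Lasso norm. Beyond a lifetime of order $M\log^2M$, the optimal rate is reached by concentrating the function on a few nodes and replacing them when they fail.

The constants remain open at the two boundaries $L\asymp M$ and $L\asymp M\log^2M$, and in the third regime without replication. The lower bound of Theorem 2 already covers MLPs. Matching upper bounds for networks whose hidden layers also suffer faults are not known to us.

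## Appendix

We use the notation (11)–(12), with the $v_i$ in any Hilbert space and $\kappa_i=p\xi_i+q(1-\xi_i)$. Note that $p\le\kappa_i\le1$. In a term with index $i$, a bar denotes the arithmetic mean of the values at $\xi_i=0$ and $\xi_i=1$.

*Lemma 1:* Let $\mathcal S$ be a set of indices, $A$ a bounded self-adjoint operator, and $\Theta$ a 1-Lipschitz map with $\Theta(0)=0$. Put

$$
U=\Theta(X)-E_\rho[\Theta(X)\mid\xi_j,\ j\notin\mathcal S],\qquad\psi_i=\langle Av_i,U\rangle.
$$

Then $E_\rho\|U\|^2\le Z$, $|\bar\psi_i-\psi_i|\le\|A\|\|v_i\|^2/2$ for $i\in\mathcal S$, and

$$
\frac12\sum_{i\in\mathcal S}E_\rho\big[\kappa_i\langle Av_i,\nabla_i\Theta(X)\rangle\big]
\le\|A\|Z+\Big(\frac{\mathcal I}{2}\sum_{i\in\mathcal S}E_\rho[\kappa_i\bar\psi_i^2]\Big)^{1/2}. \tag{A.1}
$$

*Proof:* Conditional centering does not increase the second moment. For $i\in\mathcal S$, the vector $\nabla_iU=\nabla_i\Theta(X)$ has norm at most $\|v_i\|$. These facts give the first two claims.

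The discrete product rule gives

$$
E_\rho[(\xi_i-q)\psi_i]=pq\,E_\pi[\nabla_i(g\psi_i)]
=pq\,E_\pi[\bar g\,\nabla_i\psi_i]+pq\,E_\pi[\bar\psi_i\,\nabla_ig].
$$

Sum over $i\in\mathcal S$. The vector $X-\sum_{\mathcal S}(\xi_i-q)v_i$ depends only on the coordinates outside $\mathcal S$, and $U$ has conditional mean zero given them. The left side therefore sums to $E_\rho\langle AX,U\rangle\le\|A\|Z$.

For a function $h$ that does not depend on $\xi_i$, we have $pq\,E_\pi[\bar gh]=\frac12E_\rho[\kappa_ih]$. So the first terms on the right sum to the left side of (A.1).

The logarithmic mean is at most the arithmetic mean, which gives $(\nabla_ig)^2/\bar g\le\nabla_ig\,\nabla_i\log g$. By the Cauchy–Schwarz inequality, the sum of the second terms is at most the square root in (A.1) in absolute value. Q.E.D.

*Lemma 2:* Let $z\ge Z$ and $z>0$. If $s_i=4z/\|v_i\|^2<1$, then

$$
\mathcal I_i\ge p(1-s_i)\left[\log\frac{p(1-s_i)}{s_i}-1\right]. \tag{A.2}
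$$

Moreover, (15) holds.

*Proof:* Put $J(\xi)=\rho(\xi)\kappa_i(\xi)$, and let $J'(\xi)$ be its value after flipping coordinate $i$. Pairing the two values of $\xi_i$ shows that

$$
\mathcal I_i=\sum_\xi\Big(J\log\frac J{J'}-J+J'\Big).
$$

Each summand is nonnegative. Restrict the sum to $\mathcal B=\{\|X\|<\|v_i\|/2\}$ and apply the log-sum inequality:

$$
\mathcal I_i\ge J(\mathcal B)\left[\log\frac{J(\mathcal B)}{J'(\mathcal B)}-1\right].
$$

Markov's inequality gives $\rho(\mathcal B^c)\le s_i$, and flipping coordinate $i$ maps $\mathcal B$ into $\mathcal B^c$. Hence $J(\mathcal B)\ge p(1-s_i)$ and $J'(\mathcal B)\le s_i$. This proves (A.2) when its right side is positive. Otherwise (A.2) is trivial.

By (A.2), there is $K=K(p)$ such that $\|v_i\|^2>Kz$ implies $\log(1+\|v_i\|^2/z)\le C\mathcal I_i$. Let $\mathcal S$ consist of the other indices, and put $s=\sum_{\mathcal S}\|v_i\|^2$. Lemma 1, with $A$ and $\Theta$ both the identity, gives

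$$
ps/2\le z+C\sqrt{\mathcal Isz}.
$$

Thus $s\le Cz(1+\mathcal I)$. Using $\log(1+x)\le x$ on $\mathcal S$ and adding the two parts proves (15). Q.E.D.

*Lemma 3:* For vectors $a_i$ in a Hilbert space,

$$
E_\rho\Big\|\sum_i(\xi_i-q)a_i\Big\|\le C\Big((1+\mathcal I)\sum_i\|a_i\|^2\Big)^{1/2}.
$$

*Proof:* Let $h(\xi)$ be the norm on the left, and put $s=\sum_i\|a_i\|^2$. Then $E_\pi h\le\sqrt s$, and flipping coordinate $i$ changes $h$ by at most $\|a_i\|$. The bounded differences inequality [5] gives $\log E_\pi e^{\lambda(h-E_\pi h)}\le\lambda^2s/8$. By the variational formula for relative entropy,

$$
E_\rho h\le E_\pi h+\frac{D(\rho\|\pi)}\lambda+\frac{\lambda s}8\qquad(\lambda>0).
$$

Minimize over $\lambda$ and use $D(\rho\|\pi)\le\mathcal I$. Q.E.D.
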